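# A Complete Algorithm for Deciding Transportability from Finite Samples

Claude

*Autonomous unpublished manuscript*

**Abstract:** The theory of transportability says when a causal effect in a target population is determined by the exact distributions of the available studies. It does not say how many subjects those studies need. This article answers that question for arbitrary selection diagrams with hidden confounders, and for any finite collection of randomized and observational studies of unequal sizes. The answer rests on one principle: two mechanisms whose shared variables have more cells than a study has subjects are, for that study, confounded. We turn this principle into a calculus of three rules and an algorithm that decides derivability. Under a quantitative positivity condition, a derivable effect can be estimated to any fixed accuracy from a constant multiple of the given sizes, even if a small fraction of the records is corrupted. If the effect is not derivable, every estimator fails at a smaller constant multiple, and it fails on clean data at the square roots of the sizes. The constants do not depend on the numbers of covariate levels. In the setting of Bareinboim and Pearl, the result is a graphical invariant $K$, computable in polynomial time, such that $\Theta(K)$ target records are necessary and sufficient under corruption. On clean data the requirement lies between $\sqrt K$ and $K$, and neither exponent can be improved.

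## 1 Introduction

An investigator who wants to carry an experimental finding to a new population must decide which studies to run and how large to make them. The first decision has a complete theory. Pearl and Bareinboim introduced selection diagrams to describe how populations differ [2]. Bareinboim and Pearl [1], building on the theory of identification [3, 4], gave a necessary and sufficient condition for transportability and an algorithm that produces the transport formula. Completeness was later extended to several sources and limited experiments [5, 6].

These results take exact distributions as their input. A transport formula may condition on a diagnosis code, a genotype or a block of baseline measurements with far more levels than there are subjects. The formula then cannot be evaluated cell by cell. Yet the effect may still be estimable, through another formula or by a method that estimates no conditional table at all. Nearly matching upper and lower bounds are known for covariate adjustment [9], and upper bounds are known for general diagrams in a single population [10, 11]. To our knowledge, no published result determines the necessary sample sizes diagram by diagram, even for ordinary identification.

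We show that this statistical question has a graphical answer. A limited sample acts on a diagram by adding bidirected arcs, and smaller samples add more of them. Studies of different sizes therefore work in different diagrams, and a large study can undo confounding that afflicts only a small one. Three rules account for every way in which this can happen.

Section 2 presents three examples and lists the results. Section 3 defines the models and the data. Section 4 introduces the calculus and states the main theorems. Section 5 gives the decision procedure. Section 6 discusses earlier work, and Section 7 concludes. The longer proofs are in two appendices.

## 2 Motivation

In the examples, the treatment $X$ and the outcome $Y$ are binary, and every other variable has $k$ levels. We want $P^*(y\mid do(x))$ to a fixed accuracy when $k$ is large. Necessity refers to estimators that tolerate a small fixed fraction of corrupted records.

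**Example 1.** *Let $Z\to X\to Y$, $Z\to Y$ and $X\leftrightarrow Y$, and let the two populations differ only in the distribution of $Z$. A trial randomizes $X$ in the source, and a survey is taken in the target.*

The transport formula is $\sum_z P(y\mid do(x),z)P^*(z)$. Each study contributes a table with order $k$ entries, but the two studies are not equally demanding. A trial of order $k$ and a survey of constant size suffice. A trial of smaller order does not suffice even if the target distribution is known exactly.

**Example 2.** *There is one observational study, taken in the target. The diagram has $X\to Y$ and $d$ back-door paths $X\leftarrow Z_j\to W_j\to Y$.*

Every adjustment set has at least $k^d$ cells, and the mechanisms of $X$ and $Y$ each have at least $k^d$ free parameters. Nevertheless, order $k$ records suffice for every fixed $d$. What matters is the number of cells that *two mechanisms share*, and here no two share more than one variable.

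**Example 3.** *Let $Z\to X\to Y$ and $Z\to Y$, with no hidden confounder. The populations may differ at $Z$ and at $Y$, but they assign treatment in the same way.*

In the terminology of [1] this effect is trivially transportable, so the source is not needed. With finite samples the source matters a great deal. The target alone requires order $k$ records. Once the source has supplied order $k$ records, a constant number from the target is enough. The reason is the one found by Robins and Ritov [8]: treatment probabilities learned elsewhere can be used as weights.

Our contributions are as follows.

- We give a calculus for studies of given sizes and prove matching sufficiency and necessity theorems (Theorems 1 and 2).
- For the setting of [1], we express the required number of target records through a graphical structure that extends the s-hedge (Theorems 3 and 4).
- We give a sound and complete algorithm for the calculus (Theorem 5).

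## 3 Preliminaries

Let $G$ be an acyclic causal diagram with bidirected arcs on a set $\mathbf V$ of $p$ observed variables. Variable $V$ has finitely many levels, $k_V\ge2$, and we put $k_I=\prod_{V\in I}k_V$ for $I\subseteq\mathbf V$. One variable may stand for a whole block of covariates. The *family* $Fa(V)$ consists of $V$ and its observed parents.

There is a target domain $\Pi^*$, and there are source domains $\Pi^d$. The selection diagram of $\Pi^d$ is specified by the set $S^d\subseteq\mathbf V$ of variables that receive a selection node.

**Definition 1** (Admissible model). *Fix $\beta\ge2$. A model has mutually independent latent variables with arbitrary finite ranges. Any two children of a latent variable are joined by a bidirected arc of $G$. In each domain, $V$ is generated from its observed and latent parents by a kernel satisfying*

$$\beta^{-1}\le k_V\,P(v\mid pa_V,u_V)\le\beta. \tag{1}$$

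*If $V\notin S^d$, then the kernel of $V$ and the laws of its latent parents are the same in $\Pi^d$ and $\Pi^*$.*

Private noise is absorbed into the kernels. Condition (1) is a quantitative form of positivity. No smoothness, sparsity or parametric form is assumed.

It is convenient to name the mechanisms. The target uses a mechanism $V^*$ for each variable $V$. Domain $\Pi^d$ uses its own mechanism $V^d$ if $V\in S^d$, and uses $V^*$ otherwise. A *regime* is a subset of the mechanisms used by one domain. Graphical terms apply to a regime through the subgraph induced by its variables. Its normalized c-factor [3] is

$$Q[T](\mathbf v)=\sum_u P(u)\prod_{W\in T}k_W P(w\mid pa_W,u_W)=k_T\,P(t\mid do(\mathbf v\setminus t)).$$

If $T$ belongs to several domains, they all give the same $Q[T]$.

**Definition 2** (Study). *A study is specified by a regime $T$. The variables outside $T$ are assigned independently and uniformly at random, and all variables are recorded. The records are thus independent, with density $Q[T]$ relative to the uniform distribution. A study of infinite size reveals $Q[T]$ exactly.*

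An observational study is one whose regime contains all mechanisms of its domain. We consider independent studies $T_1,\dots,T_r$ with *nominal sizes*

$$\infty\ge n_1\ge n_2\ge\dots\ge n_r\ge1,$$

and we omit source domains that have no study. The actual sizes are written $m_i$, with $m_i=\infty$ exactly when $n_i=\infty$.

Fix disjoint sets $\mathbf X,\mathbf Y\subseteq\mathbf V$. The *effects* of interest are the numbers $\theta=P^*_{\mathbf x}(\mathbf Y\in\Gamma)$, where $\Gamma$ is a set of outcomes. Let $A$ be the regime of target mechanisms of the ancestors of $\mathbf Y$ in $G$ with $\mathbf X$ deleted. Ancestral sets include their arguments. Writing $\mathbb E$ for the uniform average over $\mathbf v$, we have

$$\theta=k_{\mathbf X}\,\mathbb E\big[Q[A]\,1\{\mathbf X=\mathbf x,\ \mathbf Y\in\Gamma\}\big]. \tag{2}$$

**Definition 3** (Corruption, risk and bias). *Under $\eta$-corruption, an adversary visits the finite studies in order. Having seen the model and studies $1,\dots,i$, it may replace up to $\eta m_i$ records of study $i$. The data are clean if $\eta=0$. The risk of an estimator $\hat\theta\in[0,1]$ is the supremum of $\mathrm E|\hat\theta-\theta|$ over admissible models and adversaries. Its bias is the supremum of $|\mathrm E\hat\theta-\theta|$.*

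With one finite study, this is the usual strong contamination model [14]. With several, the order means that errors in a large study cannot be aimed at the particular subjects of a smaller one. Bias never exceeds risk.

## 4 Characterizing estimable relations

**Definition 4** ($n$-sample diagram). *The overlap of distinct variables $V,W$ is*

$$\kappa(V,W)=k_{Fa(V)\cap Fa(W)}.$$

*The diagram $G^{(n)}$ is obtained from $G$ by adding $V\leftrightarrow W$ whenever $\kappa(V,W)>n$.*

Write $G_i=G^{(n_i)}$ and $G_0=G$, so that $G_0\subseteq G_1\subseteq\dots\subseteq G_r$. From now on, "arc" means bidirected arc. The *$G_i$-components* of a regime are its c-components in $G_i$, and a regime with one such component is *$G_i$-connected*. Two regimes are *$G_i$-separated* if they are disjoint, their union is a regime, and no arc of $G_i$ joins them.

**Definition 5** (Sample-size calculus). *The statement $\vdash_iT$, read "$T$ is available at size $n_i$", is generated by three rules.*

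- **Rule 1** (Data). $\vdash_iT_i$.
- **Rule 2** (Marginalization). *If $\vdash_iT$ and $W\in T$ has no child in $T$, then $\vdash_iT\setminus\{W\}$.*
- **Rule 3** (Insertion/deletion of factors). *If $h\le i$, $\vdash_hB$, and $T,B$ are $G_h$-separated, then $\vdash_iT$ if and only if $\vdash_iT\cup B$.*

In Rule 3, separation is tested at the larger size $n_h$, where there are fewer arcs. This is how a large study helps a small one. Rules 1 and 2 give $\vdash_i\emptyset$ for every $i$. The familiar c-component factorization is a derived rule.

**Lemma 1.** *If $T,B$ are $G_i$-separated and $\vdash_iT\cup B$, then $\vdash_iT$ and $\vdash_iB$.*

*Proof.* Induct on $|T\cup B|$, the empty case being trivial. Take a childless member $W$ of the union, say $W\in T$. Rule 2 and the induction hypothesis give $\vdash_iB$. Rule 3 then gives $\vdash_iT$. ∎

In Example 1, give the trial size $n_1=k$ and the survey size $n_2=1$. Since $\kappa(Z,Y)=k$, Lemma 1 turns $\vdash_1\{Z^1,Y^*\}$ into $\vdash_1\{Y^*\}$. Rule 2 gives $\vdash_2\{Z^*\}$, and Rule 3 gives $\vdash_2\{Z^*,Y^*\}=A$.

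In Example 2, $G^{(k)}$ has no arcs, so every target regime is available at size $k$. In Example 3, a source study of size $2k$ gives $\vdash_1\{X^*\}$, and Rule 3 deletes $X^*$ from a target study of size 1.

The next two theorems are our main result.

**Theorem 1** (sufficiency). *Suppose that $\vdash_rA$. For every $\varepsilon>0$ there are $c_1,\eta_1>0$, depending only on $\varepsilon,\beta,p,r,k_{\mathbf X}$, with the following property. If $m_i\ge c_1n_i$ for all $i$, then every effect has an estimator of risk at most $\varepsilon$, even under $\eta_1$-corruption.*

*Proof.* See Appendix 1. ∎

**Theorem 2** (necessity). *Suppose that $\vdash_rA$ is not derivable. There are $\varepsilon_0,c_0>0$, depending only on $p,r$, and an effect for which every estimator has bias at least $\varepsilon_0$ in each of the following cases:*

1. *the data are subject to $\eta$-corruption, $0<\eta\le1$, and $m_i\le c_0\eta n_i$ for all $i$;*
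2. *the data are clean and $m_i\le c_0\sqrt{n_i}$ for all $i$.*

*Proof.* See Appendix 2. ∎

Under corruption, the calculus therefore determines the whole region of adequate sample sizes up to constant factors. When every $n_i$ is infinite, the theorems reduce to the known completeness results for identification and transportability [1, 4, 6, 7].

We now specialize to the setting of [1]. There is one source, with selection set $S$. All its observational and interventional distributions are known, and the target supplies an observational sample. Ordinary identification is the case $S=\mathbf V$.

**Definition 6** ($n$-hedge). *Sets of variables $\emptyset\ne C\subseteq F$ form an $n$-hedge if*

1. *$C\subseteq A$ and $F\cap\mathbf X\ne\emptyset$;*
2. *every member of $F$ is an ancestor of $C$ within $F$;*
3. *both $C$ and $F$ are $G^{(n)}$-connected;*
4. *every $G$-component of $C$, and every $G$-component of $F$, meets $S$.*

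*The transport width $K$ is the least integer $n\ge1$ for which there is no $n$-hedge. If there is no such integer, $K=\infty$.*

Conditions 3 and 4 refer to different diagrams. A single selection node in $C$ suffices for an s-hedge. An $n$-hedge needs one in each piece held together by real confounding, because a piece without one can be learned in the source and divided out.

Let $N(\varepsilon,\eta)$ be the least number of target records with which every effect can be estimated with risk at most $\varepsilon$ under $\eta$-corruption.

**Theorem 3.** *The transport width is computable in polynomial time. If $K=\infty$, the effect of $\mathbf X$ on $\mathbf Y$ is not transportable. If $1<K<\infty$, then for $\varepsilon<\varepsilon_0$ and $0\le\eta\le\eta_1$,*

$$\tfrac12c_0\max\{\sqrt K,\ \eta K\}\ \le\ N(\varepsilon,\eta)\ \le\ c_1K.$$

*The upper bound also holds for $K=1$. The constants are those of Theorems 1 and 2 with $r=2^p+1$.*

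*Proof.* See Appendix 2. ∎

The gap at $\eta=0$ cannot be closed by a bound that depends on $K$ alone.

**Theorem 4.** *There are two fixed diagrams, with binary treatments and outcomes and with $K\to\infty$ as the numbers of covariate levels grow, such that:*

1. *in the first, $N(\varepsilon,0)=O(\sqrt K)$ for every $\varepsilon>0$;*
2. *in the second, for every $\gamma>0$ there is $\varepsilon>0$ with $N(\varepsilon,0)=\Omega(K^{1-\gamma})$.*

*Proof.* See Appendix 2. ∎

## 5 A complete algorithm for transportability from finite samples

Rule 3 can enlarge a regime as well as shrink it, so the calculus does not by itself indicate where to look for a derivation. The procedure **nID** in Figure 1 needs no search. Let $i^-$ be the number of studies whose nominal size is strictly greater than $n_i$.

```
nID
1  return YES if STRIP(A, r) is empty, and NO otherwise

STRIP(T, j)
1  for h = 1, ..., j
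2      for each G_h-component B of T
3          if LEARN(B, h), delete B from T
4  return T

LEARN(C, i)                          (C is G_i-connected)
1  T := T_i
2  repeat until a full pass leaves T unchanged
3      if C is not contained in T, return false
4      T := the ancestors of C within T
5      T := the G_i-component of T that contains C
6      T := STRIP(T, i⁻)
7  return true if T = C, and false otherwise
```

**Figure 1** STRIP deletes the factors that the studies can supply. LEARN tries to isolate one factor in study $i$, with the help of the larger studies.

To see a failing run, return to Example 1. Let the target distribution be known exactly (study 1), and let the trial have size $n_2<k$. The first pass of STRIP deletes $Z^*$. It keeps $Y^*$, because LEARN stops at $\{X^*,Y^*\}$.

In the second pass, LEARN starts from $\{Z^1,Y^*\}$. This regime is $G_2$-connected, and $Z^1$ is an ancestor of $Y^*$. Line 6 cannot delete $Z^1$, since that mechanism does not operate in the target. The answer is NO.

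**Theorem 5** (soundness and completeness). ***nID** returns YES if and only if $\vdash_rA$. If the nominal sizes take $\ell$ distinct values, it uses $(pr)^{O(\ell)}$ graph operations.*

*Proof.* See Appendix 2. ∎

## 6 Other perspectives on estimability

Robins and Ritov [8] showed that adjustment for an unrestricted continuous covariate admits no uniformly consistent estimator, whereas known treatment probabilities restore one. Bellot [13] gives a recent account of the instability of identified effects.

The closest quantitative result is due to Zeng, Balakrishnan, Han and Kennedy [9]. For one covariate with $k$ levels and $m$ records, they place the minimax squared error of the average treatment effect between the orders $k^2/(m\log m)^2+1/m$ and $k^2/m^2+1/m$. They also find related problems in which order $\sqrt k$ records suffice. Their bounds track the accuracy much more finely than ours and allow any covariate distribution, but they concern one diagram.

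Bhattacharyya and coauthors [10, 11] give finite-sample versions of the identification algorithms. They learn an entire interventional distribution, with good dependence on the number of variables. The exponent of the alphabet size in their upper bounds grows with the in-degree and the c-component size. We hold the number of variables fixed and determine the dependence on the alphabets for the probability of an event.

Double machine learning applies to general identifiable effects [12], provided that the nuisance functions can be estimated well enough. Theorem 1 makes no such assumption. In Example 2 it succeeds with far fewer records than either the treatment or the outcome mechanism has parameters.

Our proofs borrow several ideas.

- The upper bound uses the weak regularity method of Frieze and Kannan [15]. Lemma 3 below is a finite form of the independence phenomenon behind hypergraph limits [16].
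- Adaptive reuse of a sample is handled by a description-length argument, as in [17].
- The lower bound hides information in random tables, as in [8], and propagates it by parities, as in [1, 4]. Kivva et al. [7] explain why such counterexamples must respect positivity.
- Theorem 4 uses standard second-order statistics and moment matching [9, 18].

The new steps are the division of one c-factor by another when neither can be learned cell by cell, and a recursive counterexample that defeats studies of all sizes at once.

## 7 Conclusions

A selection diagram, together with the numbers of levels of its variables, determines how large the studies must be as well as which studies are relevant. Shortage of data can be drawn as confounding, and the three rules of Definition 5 exhaust the ways of overcoming it.

The results have limits. The constant $c_1$ comes from iterated regularity arguments and is very large. The estimator is not claimed to be computationally efficient, although the decision procedure is efficient for a bounded number of distinct sizes. Sufficiency relies on condition (1), and the finite experiments are not adaptive. On clean data we determine the requirement only up to a square, and the exact exponent for each diagram remains open.

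## Appendix 1: proof of sufficiency

### Tests and weak approximation

A *complex* is a nonempty family of subsets of $\mathbf V$ that is closed under taking subsets. For a complex $\mathcal A$, an *$\mathcal A$-test* is a product $\prod_{I\in\mathcal A}g_I(\mathbf v_I)$ with $|g_I|\le1$. An *$\mathcal A$-mixture* is a convex combination of such tests. Tests and mixtures are closed under products and under multiplication by constants in $[-1,1]$. Put

$$\|H\|_{\mathcal A}=\max\{|\mathbb E[Hg]|:g\text{ is an }\mathcal A\text{-test}\}.$$

By multilinearity, the maximum is attained at a *sign test*, one whose factors take the values $\pm1$. Multiplication by an $\mathcal A$-mixture does not increase this seminorm.

**Lemma 2** (weak regularity [15]). *If $|\varphi|\le1$ and $\alpha>0$, there are at most $\alpha^{-2}$ sign $\mathcal A$-tests $g_j$ with $\|\varphi-\alpha\sum_jg_j\|_{\mathcal A}\le\alpha$.*

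*Proof.* Start with the residual $\rho=\varphi$. While some sign test has $\mathbb E[\rho g]>\alpha$, replace $\rho$ by $\rho-\alpha g$. Each step lowers $\mathbb E\rho^2$ by more than $\alpha^2$. ∎

In the next two lemmas, $\mathcal T$ and $\mathcal B$ are complexes and $\mathcal L=\mathcal T\cap\mathcal B$. A function has *mass at most $L$* if it is $L$ times an $\mathcal L$-mixture.

**Lemma 3.** *For every $\alpha>0$ there is $L=L(\alpha,p)$ with the following property. Every $\mathcal B$-mixture $H$ has an approximation $\tilde H$ of mass at most $L$, with values in $[\min H,\max H]$, such that $\|H-\tilde H\|_{\mathcal T}\le\alpha$.*

*Proof.* Call a function *$(\mathcal B,s)$-simple* if it depends only on labels $a_I(\mathbf v_I)$, $I\in\mathcal B$, each taking at most $s$ values. Expanding over the joint values of the labels shows that a simple function bounded by 1 is $s^{2^p}$ times a $\mathcal B$-mixture.

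We first make $H$ simple. The average of $t$ tests drawn independently from the mixture has expected squared $L^2$ distance at most $1/t$ from $H$. Fix a draw that achieves this bound, round its factors to a fine grid, and clip the average to $[\min H,\max H]$. This gives a $(\mathcal B,s)$-simple function within $\alpha/2$ of $H$ in $L^1$, with $s$ depending only on $\alpha$ and $p$. Rename it $H$.

We now remove the members of $\mathcal B\setminus\mathcal L$ one at a time. Let $I$ be a maximal one. No other member of $\mathcal B$ contains $I$, and no member of $\mathcal T$ does. Write

$$H=\sum_{j\le s}1\{a_I=j\}\,H_j,$$

where each $H_j$ is $(\mathcal B\setminus\{I\},s)$-simple and takes values in the required interval. Let $\partial I$ be the complex of proper subsets of $I$.

Given $\alpha'>0$, we construct new labels on the members of $\partial I$, starting with constant ones. Let $\pi_j$ be the conditional probability of $\{a_I=j\}$ given these new labels. If $\|1\{a_I=j\}-\pi_j\|_{\partial I}>\alpha'$ for some $j$, append the factors of a witnessing sign test to the labels. By Cauchy–Schwarz, this raises $\sum_j\mathbb E\pi_j^2$ by more than $\alpha'^2$. That sum is at most 1, so the process stops within $\alpha'^{-2}$ steps.

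Put $H'=\sum_j\pi_jH_j$. It takes values in the required interval and is $(\mathcal B\setminus\{I\},s')$-simple, with $s'$ bounded in terms of $s$ and $\alpha'$. Let $g$ be a $\mathcal T$-test. Once the variables outside $I$ are fixed, $H_jg$ is $s^{2^p}$ times a $\partial I$-mixture. Hence

$$\|H-H'\|_{\mathcal T}\le s^{2^p+1}\alpha'.$$

Choose $\alpha'$ to make this at most $\alpha/2^{p+1}$, and continue with $H'$ and $\mathcal B\setminus\{I\}$. After at most $2^p$ removals, the function is simple over $\mathcal L$, with label sizes bounded in terms of $\alpha$ and $p$. ∎

**Lemma 4.** *For every $\varepsilon>0$ there are $\delta,L>0$, depending only on $\varepsilon,\beta,p$, such that:*

*(a) if $H,H'$ are $\mathcal B$-mixtures and $\|H-H'\|_{\mathcal L}\le\delta$, then $\|H-H'\|_{\mathcal T}\le\varepsilon$;*

*(b) if $H\ge\beta^{-2p}$ is a $\mathcal B$-mixture, there is $w$ of mass at most $L$ with $\|1-wH\|_{\mathcal T}\le\varepsilon$.*

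*Proof.* (a) Let $g$ be a $\mathcal T$-test. Lemma 3, with the two complexes exchanged, gives $\tilde g$ of mass at most $L'=L(\varepsilon/4,p)$ with $\|g-\tilde g\|_{\mathcal B}\le\varepsilon/4$. Then $|\mathbb E[(H-H')g]|\le\varepsilon/2+L'\delta$. Take $\delta=\varepsilon/(2L')$.

(b) Choose $J\ge1$ with $(1-\beta^{-2p})^J\le\varepsilon/2$, and put $w_0=1$. Given $w_j$ of mass at most $L_j$, use Lemma 3 to choose $\tilde H_j$, with values in $[\beta^{-2p},1]$, such that $\|H-\tilde H_j\|_{\mathcal T}\le\varepsilon/(2JL_j)$. Set $w_{j+1}=w_j(1-\tilde H_j)$. All these masses are bounded in terms of $\varepsilon,\beta,p$. For $w=\sum_{j<J}w_j$, telescoping gives

$$1-wH=w_J+\sum_{j<J}w_j(\tilde H_j-H).$$

The first term lies in $[0,\varepsilon/2]$, and the sum has $\mathcal T$-seminorm at most $\varepsilon/2$. ∎

### Turning a derivation into an estimator

Let $\mathcal L_i=\{I:k_I\le n_i\}$, and write $\|\cdot\|_i$ for its seminorm. An *$(i,T)$-query* consists of a function $\varphi$ with $|\varphi|\le1$ and a tolerance $\varepsilon$. A *valid answer* is a function $R$ with

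$$\|\varphi Q[T]-R\|_i\le\varepsilon.$$

The $(h,T_h)$-queries are called *primitive*.

**Lemma 5.** *If $\vdash_iT$, then every $(i,T)$-query can be answered by a deterministic procedure that adaptively asks at most $M$ primitive queries of tolerance $\delta$. It works whatever valid answers it receives. The numbers $M$ and $\delta$ depend only on $\varepsilon,\beta,p,r$.*

*Proof.* Induct on a shortest derivation, whose length is bounded in terms of $p$ and $r$. Rule 1 is immediate.

For the other rules we use a reduction. Suppose that $\mathcal A\supseteq\mathcal L_i$ and that $Q[T]/\beta^p$ is an $\mathcal A$-mixture. Then it is enough to answer $(i,T)$-queries in which $\varphi$ is an $\mathcal A$-test. Indeed, apply Lemma 2 to a general $\varphi$, and let $R_j$ answer the query $g_j$ with tolerance $\alpha^2$. Then $\alpha\sum_jR_j$ has error at most $(\beta^p+1)\alpha$.

*Rule 2.* Let $T'=T\setminus\{W\}$, and let $\mathbb E_W$ average over the value of $W$. Then $Q[T']=\mathbb E_WQ[T]$. Apply the reduction with $\mathcal A$ consisting of $\mathcal L_i$ and all sets that omit $W$. We may thus assume that $\varphi=g\psi$, where $g$ is an $\mathcal L_i$-test, $|\psi|\le1$, and $\psi$ does not depend on $W$.

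The operator $\mathbb E_W$ is self-adjoint and sends $\mathcal L_i$-tests to $\mathcal L_i$-mixtures, so it does not increase $\|\cdot\|_i$. If $R$ answers the $(i,T)$-query $\psi$, then $g\,\mathbb E_WR$ answers the $(i,T')$-query $\varphi$.

*Rule 3.* Let $\mathcal T$ consist of $\mathcal L_h$ and all subsets of families of members of $T$. Define $\mathcal B$ from $B$ in the same way. Separation in $G_h$ gives

$$\mathcal T\cap\mathcal B=\mathcal L_h\supseteq\mathcal L_i,\qquad Q[T\cup B]=Q[T]\,Q[B].$$

By (1), $q=Q[T]/\beta^p$ is a $\mathcal T$-mixture, and $H=Q[B]/\beta^p$ is a $\mathcal B$-mixture with $H\ge\beta^{-2p}$. For any $\mathcal T$-test $g$ and any function $D$,

$$\|gqD\|_i\le\|D\|_{\mathcal T}. \tag{3}$$

Given a $\mathcal B$-test $\psi$ and $\alpha>0$, we can find a known $\mathcal B$-mixture $H'\ge\beta^{-2p}$ with

$$\|\psi(H-H')\|_{\mathcal T}\le\alpha. \tag{4}$$

To do so, ask the $(h,B)$-query $\psi$ with a small tolerance. Take $H'$ from any admissible model for which the answer is valid. The true model shows that one exists. Then $\|\psi(H-H')\|_h$ is at most twice the tolerance, and Lemma 4(a) gives (4).

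To *insert* $B$, use the reduction with $\mathcal A=\mathcal T\cup\mathcal B$. We may assume that $\varphi=g\psi$, with $g$ a $\mathcal T$-test and $\psi$ a $\mathcal B$-test. By (3) and (4), $\|\varphi qH-\varphi qH'\|_i\le\alpha$. So the $(i,T)$-query $\varphi H'$, with its answer multiplied by $\beta^p$, answers the $(i,T\cup B)$-query.

To *delete* $B$, use the reduction with $\mathcal A=\mathcal T$, so that $\varphi$ is a $\mathcal T$-test. Let $L$ be given by Lemma 4(b) for accuracy $\alpha$. Obtain $H'$ from (4) with $\psi=1$ and accuracy $\alpha/L$, and choose $w$ for $H'$ by Lemma 4(b). Then $\|1-wH\|_{\mathcal T}\le2\alpha$, and (3) gives $\|\varphi q-\varphi wqH\|_i\le2\alpha$. So the $(i,T\cup B)$-query $\varphi w/L$, with its answer multiplied by $L/\beta^p$, answers the $(i,T)$-query.

In both cases, $\alpha$ and the tolerances can be chosen in terms of $\varepsilon,\beta,p$ alone. ∎

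*Proof of Theorem 1.* Apply Lemma 5 to the $(r,A)$-query $1\{\mathbf X=\mathbf x,\mathbf Y\in\Gamma\}$ with tolerance $\varepsilon/(2k_{\mathbf X})$. From its answer $R$, return $k_{\mathbf X}\mathbb ER$, clipped to $[0,1]$. By (2), the error is at most $\varepsilon/2$ if all primitive answers are valid. If invalid answers prevent the procedure from continuing, return 0.

It remains to answer at most $M$ primitive queries of tolerance $\delta$. Infinite studies answer exactly. Below, implied constants depend only on $\varepsilon,\beta,p,r,k_{\mathbf X}$.

For finite $n_h$ there are at most $2^{2^pn_h}$ sign $\mathcal L_h$-tests. By Lemma 2, there is a fixed set $\mathcal N_h$ of $e^{O(n_h)}$ functions such that every function bounded by $\beta^p$ lies within $\delta/3$ of one of them in $\|\cdot\|_h$. Answer the query $\varphi$ by the first $R\in\mathcal N_h$ that minimizes

$$\max_g\big|\hat{\mathrm E}_h[\varphi g]-\mathbb E[Rg]\big|.$$

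Here $g$ ranges over the sign $\mathcal L_h$-tests, and $\hat{\mathrm E}_h$ is the sample mean in study $h$. The answer is valid if all these sample means are within $\delta/3$ of their true expectations.

The queries depend on the data, so we count how many can arise. Fix $h$ and condition on the delivered data of studies $1,\dots,h-1$. By Definition 3, these are independent of the clean records of study $h$. The run is now determined by the answers of studies $h,\dots,r$. Since $n_j\le n_h$ for $j\ge h$, there are only $e^{O(n_h)}$ possible sequences of such answers. Hence the products $\varphi g$ that can be averaged in study $h$ belong to a fixed set of size $e^{O(n_h)}$.

Apply Hoeffding's inequality and a union bound. If $c_1$ is large and $m_h\ge c_1n_h$, then with probability at least $1-\varepsilon/(2r)$ all the corresponding clean means are accurate to $\delta/6$. Corruption changes each mean by at most $2\eta_1$, so take $\eta_1=\delta/12$. All answers are then valid with probability at least $1-\varepsilon/2$, and the risk is at most $\varepsilon$. ∎

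## Appendix 2: necessity and the remaining proofs

**Lemma 6.** *If $\mathrm{LEARN}(C,i)$ is true, then $\vdash_iC$. If **nID** returns YES, then $\vdash_rA$.*

*Proof.* Induct on $i$. Line 1 of LEARN is justified by Rule 1, line 4 by repeated use of Rule 2, and line 5 by Lemma 1. Line 6 is justified by Rule 3 and the induction hypothesis. If STRIP empties $A$, start from $\vdash_r\emptyset$ and insert the deleted components in reverse order by Rule 3. ∎

For the converse, we construct a perturbation that changes the effect and is invisible to every study. We first treat the added arcs as though they were real confounders. We then implement them in $G$ by random tables.

### Masks

Give every variable a bit $b_V\in\{\pm1\}$. A *sign* is an auxiliary $\pm1$ variable attached to an arc of $G_r$. It may be read only by mechanisms of the two endpoints of that arc. An arc may carry several signs.

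A *bit system* $f$ assigns to each mechanism $W$ a real function $f_W$ of the bits of $Fa(W)$ and of finitely many signs that $W$ may read. We require the average of $f_W$ over $b_W$ to be identically 1. A *direction* $\chi_W$ is a function of the same kind whose average over $b_W$ is identically 0. A set used as a subscript denotes a product, as in $f_T=\prod_{W\in T}f_W$.

Let $G_{-1}$ have no arcs. When a construction introduces new signs, $\langle\cdot\rangle_h$ denotes the uniform average over the new signs on arcs of $G_h$, and $\langle\cdot\rangle$ denotes the average over all new signs.

**Definition 7** (Mask). *Let $C$ be a nonempty regime. Let $\mu$ be a real function on regimes with $\mu(C)=1$, and with $\mu(T)=0$ unless $C\subseteq T$.*

*An $i$-mask for $C$ with multiplier $\mu$ is a construction with the following property. For all $M,\zeta>0$ there is $\lambda_0>0$ such that, from any bit system $f$ and directions $(\chi_W)_{W\in C}$ bounded by $M$, and any $|\lambda|\le\lambda_0$, it produces a bit system $f'$ uniformly within $\zeta$ of $f$. All new signs lie on arcs of $G_i$, and*

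$$\langle f'_T\rangle=f_T+\lambda\,\mu(T)\,\chi_C\,f_{T\setminus C}\qquad\text{for every regime }T. \tag{5}$$

*The mask is silent up to $j\le i$ if, in addition, $\langle f'_{T_h}\rangle_h=f_{T_h}$ for $1\le h\le j$. The regime $C$ is $i$-hidden if it has an $i$-mask that is silent up to $i$.*

These identities hold for all values of the bits and of the signs that are not averaged. Applying several masks in succession therefore preserves silence, as one sees by averaging their signs in reverse order. Every singleton $\{W\}$ is $(-1)$-hidden, by $f'_W=f_W+\lambda\chi_W$.

**Lemma 7.** *Let $\mu$ be the multiplier of an $i$-mask for $C$ that is silent up to $j$.*

*(a) If $W\in T\setminus C$ has no child in $T$, then $\mu(T)=\mu(T\setminus\{W\})$.*

*(b) If $T,B$ are $G_i$-separated and $B\cap C=\emptyset$, then $\mu(T\cup B)=\mu(T)$.*

*(c) If $h\le j$, $\vdash_hB$, and $T,B$ are $G_h$-separated, then $\mu(T\cup B)=\mu(T)$.*

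*Proof.* Apply the mask to $f\equiv1$ and $\chi_W=b_W$, with $\lambda\ne0$. Then $\langle f'_T\rangle=1+\lambda\mu(T)b_C$.

For (a), we may assume that $C\subseteq T$, since otherwise both sides vanish. Average the last identity over $b_W$.

For (b), no new sign is read by both $T$ and $B$. Hence $\langle f'_{T\cup B}\rangle=\langle f'_T\rangle\langle f'_B\rangle$, and the last factor is 1.

For (c), note first that if $T,B$ are $G_h$-separated and $\langle f'_B\rangle_h=1$, then

$$\langle f'_{T\cup B}\rangle_h=\langle f'_T\rangle_h\,\langle f'_B\rangle_h=\langle f'_T\rangle_h. \tag{6}$$

We claim that $\vdash_hB$ implies $\langle f'_B\rangle_h=1$ for every $h\le j$. Induct on the derivation. Rule 1 is silence. Rule 2 follows by averaging over the bit of the deleted mechanism. Both directions of Rule 3 follow from (6) by averaging over further signs. This proves the claim, and averaging (6) over all remaining signs gives (c). ∎

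**Lemma 8.** *Let $i\ge0$. If $C$ is $G_i$-connected and each of its $G_{i-1}$-components is $(i-1)$-hidden, then $C$ has an $i$-mask that is silent up to $i-1$.*

*Proof.* Let the components be $B_1,\dots,B_s$, with multipliers $\mu_1,\dots,\mu_s$. Choose $s-1$ arcs of $G_i$ that join them into a tree, and put a new *link sign* on each. Obtain $\tilde\chi_W$ by multiplying $\chi_W$ by the link signs on the chosen arcs at $W$.

Apply the masks of $B_1,\dots,B_s$ in succession, with directions $\tilde\chi$ and amplitudes $\lambda_1,\dots,\lambda_s$. The result is silent up to $i-1$. Average the signs of these masks in reverse order. By (5), the product over $T$ becomes

$$\sum_{J\subseteq\{1,\dots,s\}}a_J(T)\,\tilde\chi_{B_J}\,f_{T\setminus B_J},\qquad B_J=\bigcup_{l\in J}B_l,$$

where the $a_J(T)$ are numbers and $a_\emptyset(T)=1$. The coefficient for the full index set is $\lambda_1\cdots\lambda_s\,\mu(T)$, with

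$$\mu(T)=\prod_l\mu_l\big(T\setminus(B_{l+1}\cup\dots\cup B_s)\big).$$

Now average the link signs. If $J$ is nonempty and proper, some tree arc leaves $B_J$. Its sign occurs exactly once, so the term vanishes. In the full term, every link sign is squared. This gives (5) with $\lambda=\lambda_1\cdots\lambda_s$.

Clearly $\mu(T)=0$ unless $C\subseteq T$, and $\mu(C)=1$ by Lemma 7(b). Finally, fix small nonzero $\lambda_1,\dots,\lambda_{s-1}$ in terms of $M$ and $\zeta$, and let $\lambda_s$ vary. This realizes every sufficiently small $\lambda$ while each step changes the system by at most $\zeta/s$. ∎

**Lemma 9.** *For every regime $T$ and $0\le i\le r$, every $G_i$-component of $\mathrm{STRIP}(T,i)$ is $i$-hidden.*

*Proof.* For $i=0$ this is Lemma 8. Let $i\ge1$, assume the statement for $i-1$, and let $C$ be a $G_i$-component of $\mathrm{STRIP}(T,i)$. Then $C$ is a $G_i$-component of $\mathrm{STRIP}(T,i-1)$, and $\mathrm{LEARN}(C,i)$ is false.

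By the induction hypothesis and Lemma 8, $C$ has an $i$-mask silent up to $i-1$. Call its multiplier $\mu$. If $\mu(T_i)=0$, then (5) shows that the mask is silent up to $i$, and we are done. Assume that $\mu(T_i)\ne0$.

*Step 1: a second mask.* Follow the run of $\mathrm{LEARN}(C,i)$. By Lemmas 6 and 7, no deletion changes the value of $\mu$. Every current regime therefore contains $C$, and the run ends at line 7 with a regime $F\supsetneq C$. This regime is $G_i$-connected, consists of ancestors of $C$ within $F$, and satisfies $\mathrm{STRIP}(F,i^-)=F$.

If $i^-<h<i$, then $G_h=G_i$, so $F$ is a single $G_h$-component. If $\mathrm{LEARN}(F,h)$ were true, Lemma 7(c) would give $\mu(F)=\mu(\emptyset)=0$, whereas $\mu(F)=\mu(T_i)\ne0$. Hence $\mathrm{STRIP}(F,i-1)=F$.

By the induction hypothesis and Lemma 8, $F$ has an $i$-mask silent up to $i-1$. Call its multiplier $\nu$. Lemma 7, applied along the same sequence of deletions, gives $\nu(T_i)=\nu(F)=1$. Also $\nu(C)=0$, since $F\not\subseteq C$.

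*Step 2: writing the perturbation through directions on $F$.* Let $f$ and $\chi$ be given. For each $W\in F\setminus C$, choose a child $ch(W)\in F$. For $t\in\{\pm1\}^{F\setminus C}$ and $W\in F$, define

$$\chi^t_W=\Big(\prod_{W':\,ch(W')=W}b_{W'}\,1\{b_{W'}=t_{W'}\}\Big)\times\begin{cases}\chi_W,&W\in C,\\ b_W\,f_W|_{b_W=t_W},&W\in F\setminus C.\end{cases}$$

The first factor involves only parents of $W$, so $\chi^t_W$ is a direction. In the product over $F$, each explicit factor $b_W$ with $W\notin C$ occurs twice. Thus

$$\sum_t\chi^t_F=\chi_C\sum_t\prod_{W\in F\setminus C}1\{b_W=t_W\}f_W=\chi_C\,f_{F\setminus C}. \tag{7}$$

*Step 3: cancellation.* Apply the mask of $C$ with directions $\chi$ and amplitude $\lambda$. Then, for each $t$ in turn, apply the mask of $F$ with directions $\chi^t$ and amplitude $-\lambda\mu(T_i)$. The composite is silent up to $i-1$, and it is close to $f$ when $\lambda$ is small.

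Average the new signs in reverse order. For any regime $T'$, both multipliers vanish at $T'\setminus F$, so no cross terms arise. By (5) and (7),

$$\langle f'_{T'}\rangle=f_{T'}+\lambda\big(\mu(T')-\mu(T_i)\nu(T')\big)\chi_C\,f_{T'\setminus C}.$$

The new multiplier equals 1 at $C$ and 0 at $T_i$. Hence $C$ is $i$-hidden. ∎

*Proof of Theorem 5.* Soundness is Lemma 6. Suppose that **nID** returns NO, and let $C$ be a $G_r$-component of $\mathrm{STRIP}(A,r)$. By Lemma 9 it is $r$-hidden. By Lemma 7(c) and (b), its multiplier satisfies

$$\mu(A)=\mu(\mathrm{STRIP}(A,r))=\mu(C)=1. \tag{8}$$

If $\vdash_rA$ held, Lemma 7(c) would give $\mu(A)=\mu(\emptyset)=0$, a contradiction.

Each call of STRIP makes at most $pr$ calls of LEARN. Each of these makes at most $p+1$ calls of STRIP, which involve fewer distinct sizes. This gives the bound on the running time. ∎

### From masks to samples

*Proof of Theorem 2.* By Lemma 6, **nID** returns NO. Take $C$ and its mask as in (8).

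*Step 1: two bit systems with different effects.* Let each member of $A$ outside $\mathbf Y$ choose one child in $A$. For $W\in A$, let $\omega_W$ be $b_W$ times the bits of the parents that chose $W$. Under uniform bits, the $\omega_W$ are independent and uniform, by acyclicity. Moreover, $\omega_A=b_{\mathbf Y}$.

Put $f_W=1+\omega_W/4$ for $W\in A$, and $f_W=1$ for all other mechanisms. Apply the mask with $\chi_W=\omega_W$ and with $\lambda>0$ so small that $f'$ takes values in $[2/3,4/3]$. Silence, (5) and (8) give

$$\langle f'_{T_i}\rangle_i=f_{T_i}\quad(1\le i\le r),\qquad \mathbb E\big[(\langle f'_A\rangle-f_A)\,b_{\mathbf Y}\big]=\lambda\,4^{-|A\setminus C|}=:2\Delta, \tag{9}$$

where the last average is over the bits of $A$. The construction depends only on combinatorial data, for which there are finitely many possibilities given $p$ and $r$. Hence $\Delta$ has a positive lower bound depending only on $p$ and $r$.

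*Step 2: admissible models.* Divide the levels of each variable into *cells* of two levels, with one cell of three if $k_V$ is odd. Label the levels of each cell by $b_V=\pm1$, using both labels.

A sign on an arc of $G$ becomes a uniform latent variable. Call the other arcs of $G_r$ *table arcs*. For a table arc $e=\{V,W\}$, the *$e$-cell* of a record is its tuple of cells on $Fa(V)\cap Fa(W)$. A sign on $e$ is read from a table indexed by the $e$-cell. Each sign has its own table.

A mechanism $W$ first draws its cell with probability proportional to the size of the cell. It then draws its bit with probability $f'_W/2$, and finally a uniform level with that cell and bit. It can evaluate all its table signs from its own cell and the values of its parents. Its normalized kernel is $f'_W$ times a number in $[3/4,3/2]$, and so lies in $[1/2,2]$.

Every choice $\tau$ of the tables thus gives an admissible model $M_\tau$ for the original selection diagrams. The system $f$ gives a model $M_0$ in the same way. In all these models the cells are independent, with the same laws.

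Draw all table entries independently and uniformly. Take any $\mathbf x$, and let $\Gamma=\{b_{\mathbf Y}=1\}$. A single subject reads one entry of each table, so (9) gives

$$\mathrm E_\tau\,\theta(M_\tau)-\theta(M_0)=\Delta. \tag{10}$$

*Step 3: the law of the data.* For an infinite study, $G_i=G$. By (9), its distribution is the same in $M_0$ and in every $M_\tau$.

List the records of the finite studies in the order of the studies. A table arc $e$ is *concealed* in study $i$ if it belongs to $G_i$, that is, if $n_i<\kappa(e)$. It is then concealed in all later studies. Call a record *stale* if, for some table arc $e$, it shares its $e$-cell with an earlier record of a study in which $e$ is concealed. Call the other records *fresh*.

Condition on all cells and all randomized assignments, which are independent of $\tau$. Given $\tau$, the density of the remaining bits of the fresh records is a product of factors $\langle f'_{T_i}\rangle_0$, one for each fresh record. We average the tables by going through these records from first to last.

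Consider the entries that the current record reads on its concealed arcs. No later fresh record reads them, and the earlier factors have already been made free of tables. By (9), averaging these entries turns the current factor into $f_{T_i}$, which is again free of tables. So, averaged over $\tau$, the fresh records have exactly their conditional law under $M_0$.

It follows that if every stale record is redrawn from its conditional law under $M_0$, given its cells and assignments, then the entire data set has its law under $M_0$.

*Step 4: counting stale records.* Two records share an $e$-cell with probability at most $3^p/\kappa(e)$. There are at most $p^2$ table arcs.

In case 1, the studies that conceal $e$ have at most $rc_0\eta\kappa(e)$ records in total. Each record is therefore stale with probability at most $p^2r3^pc_0\eta$. By Markov's inequality, with probability at least $1-p^2r^23^pc_0$, every finite study $i$ has at most $\eta m_i$ stale records. Let the adversary redraw the stale records of a study whenever its budget allows. This uses only that study and the earlier ones.

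In case 2, the studies that conceal $e$ have at most $rc_0\sqrt{\kappa(e)}$ records in total. The probability that any record is stale is then at most $p^2r^23^pc_0^2$.

In both cases, for small $c_0$, the law of the delivered data, averaged over $\tau$, is within $\Delta/2$ in total variation of the clean law under $M_0$. The means of an estimator under these two laws differ by at most $\Delta/2$. By (10), its bias is at least $\Delta/4$. ∎

### The two-domain setting

*Proof of Theorem 3.* Let studies $1,\dots,r-1$ be all the source regimes, with infinite size. Let study $r$ be the observational target study, with nominal size $n$. Identify a set of variables with its target mechanisms. We show that $\vdash_rA$ if and only if there is no $n$-hedge.

Suppose that $(C,F)$ is an $n$-hedge. A regime derivable at an index below $r$ contains no mechanism $V^*$ with $V\in S$, because these occur only in $T_r$. We claim that every regime derivable at index $r$ that contains $C$ also contains $F$. This holds for $T_r$, and Rule 2 preserves it by condition 2 of Definition 6. For Rule 3 there are two cases.

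- If $h<r$, condition 4 shows that whichever of $C$ and $F$ lies in $T\cup B$ lies in $T$.
- If $h=r$, condition 3 shows that whichever of $C$ and $F$ lies in $T\cup B$ lies wholly in $T$ or wholly in $B$. The claim holds for $B$ by induction.

In both cases, insertion and deletion preserve the claim. Since $A$ contains $C$ but not $F$, it is not derivable.

Conversely, suppose that there is no $n$-hedge. Every set that avoids $S$ is a source regime, and so is derivable at an index below $r$. Let $A^\circ$ be the union of the $G$-components of $A$ that meet $S$. By Rule 3, it suffices to derive each $G_r$-component $C$ of $A^\circ$.

Starting from $T_r$, repeat the following steps until nothing changes: keep the ancestors of $C$; keep the $G_r$-component containing $C$; delete the $G$-components that avoid $S$. Each step preserves derivability and retains $C$. The final set $F$ satisfies conditions 2–4 with $C$, so it must avoid $\mathbf X$. Then $F\subseteq A$ by condition 2, $F\subseteq A^\circ$ by condition 4, and $F=C$ by condition 3.

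This procedure finds either a derivation or an $n$-hedge in polynomial time. The diagram $G^{(n)}$ changes only at the at most $p^2$ values of $\kappa$, so $K$ is computable in polynomial time.

For the bounds, apply Theorem 1 with $n=K$ and Theorem 2 with $n=K-1\ge K/2$. If $K=\infty$, there is an $n$-hedge with $G^{(n)}=G$, and Theorem 2 applies with $n=\infty$. ∎

*Proof of Theorem 4.* For part 1, take the diagram

$$Z_1\to X\to Y_1\leftarrow Z_2\to Y_2\leftarrow Z_1,$$

with $S=\{X,Y_1,Y_2\}$, $\mathbf Y=\{Y_1,Y_2\}$, and $k$ levels for each $Z_j$. For $n<k$, the sets $\{Y_1,Y_2\}\subset\{X,Y_1,Y_2\}$ form an $n$-hedge, while $G^{(k)}$ has no arcs. Thus $K=k$. Since $X$ is independent of $Z_2$,

$$P^*_x(y_1,y_2)=\frac1{P^*(x)}\sum_{z_2}\frac{P^*(x,y_1,z_2)\,P^*(y_2,z_2)}{P(z_2)}.$$

The law $P(z_2)$ is known from the source. Split the sample into two halves of size $m$. Over all pairs consisting of one record from each half, average

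$$1\{X=x,\ Y_1=y_1,\ Y_2'=y_2,\ Z_2=Z_2'\}/P(Z_2).$$

This average is unbiased for the displayed sum. The summand has second moment at most $k$, and its conditional mean given either record is at most 1. The variance is therefore at most $2/m+k/m^2$. Finally, $P^*(x)\ge1/(2\beta)$ is estimated by a sample frequency. Hence $O(\sqrt k)$ records suffice.

For part 2, take $Z\to X\to Y$ and $Z\to Y$, with $S=\mathbf V$ and $k$ levels for $Z$. Here $K=2k$. Let $Z$ be uniform, and code $X$ and $Y$ as $\pm1$. Give each level $z$ parameters $t\in[0,1/4]$ and $a=\pm1/4$, and set

$$P^*(x,y\mid z)=\frac{1+xt+ya}4.$$

The model is admissible, and $P^*(Y=1\mid do(X=1))$ is the average over $z$ of $\frac12+\frac a{2(1+t)}$.

Fix an integer $d$. The $(d+1)$-st finite difference of $1/(1+t)$ is nonzero. Its positive and negative coefficients, once normalized, give laws $\nu_+$ and $\nu_-$ on $[0,1/4]$. These laws have equal moments up to order $d$ and different means of $1/(1+t)$.

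Draw the parameters independently across levels, with $a$ uniform. Under the first prior let $t\sim\nu_{\operatorname{sgn}a}$, and under the second let $t\sim\nu_{-\operatorname{sgn}a}$. The mean effects differ by a positive number that depends only on $d$.

The likelihood of at most $d$ records at one level is a polynomial of degree at most $d$ in $(t,a)$, so it has the same mean under both priors. The two laws of $m$ records thus differ in total variation by at most the probability that some level occurs $d+1$ times. That probability is at most $m^{d+1}/k^d$. Hence $N(\varepsilon,0)=\Omega(k^{d/(d+1)})$ for a sufficiently small $\varepsilon$ depending on $d$. Take $d\ge1/\gamma$. ∎

## References

1. Bareinboim E, Pearl J. A general algorithm for deciding transportability of experimental results. *Journal of Causal Inference* 2013;1:107–134. arXiv:1312.7485.
2. Pearl J, Bareinboim E. External validity: from do-calculus to transportability across populations. *Statistical Science* 2014;29:579–595.
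3. Tian J, Pearl J. A general identification condition for causal effects. AAAI, 2002.
4. Shpitser I, Pearl J. Identification of joint interventional distributions in recursive semi-Markovian causal models. AAAI, 2006.
5. Bareinboim E, Pearl J. Transportability from multiple environments with limited experiments: completeness results. NeurIPS, 2014.
6. Lee S, Correa JD, Bareinboim E. General transportability: synthesizing observations and experiments from heterogeneous domains. AAAI, 2020.
7. Kivva Y, Mokhtarian E, Etesami J, Kiyavash N. Revisiting the general identifiability problem. UAI, 2022. arXiv:2206.01081.
8. Robins JM, Ritov Y. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 1997;16:285–319.
9. Zeng Z, Balakrishnan S, Han Y, Kennedy EH. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
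10. Bhattacharyya A, Gayen S, Kandasamy S, Maran A, Vinodchandran NV. Learning and sampling of atomic interventions from observations. ICML, 2020. arXiv:2002.04232.
11. Bhattacharyya A, Gayen S, Kandasamy S, Raval V, Vinodchandran NV. Efficient inference of interventional distributions. arXiv:2107.11712.
12. Jung Y, Tian J, Bareinboim E. Estimating identifiable causal effects through double machine learning. AAAI, 2021.
13. Bellot A. Two layers of instability in causal estimation. arXiv:2606.21185.
14. Diakonikolas I, Kane DM. *Algorithmic High-Dimensional Robust Statistics.* Cambridge University Press, 2023.
15. Frieze A, Kannan R. Quick approximation to matrices and applications. *Combinatorica* 1999;19:175–220.
16. Elek G, Szegedy B. A measure-theoretic approach to the theory of dense hypergraphs. *Advances in Mathematics* 2012;231:1731–1772.
17. Dwork C, Feldman V, Hardt M, Pitassi T, Reingold O, Roth A. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.
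18. Wu Y, Yang P. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 2016;62:3702–3720.
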